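# Local Causal Discovery with Cycles and Latent Variables: A Counterexample, a Repair, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery seeks the edges at one target variable without learning the whole graph. The main theorem of Anonymous (2026) asserts that the algorithm LoCL recovers these edges, with all their invariant marks, when cycles and latent variables are allowed. We show that this theorem is false as stated: on a fully observed DAG with seven vertices, LoCL misses an invariant tail at the target in every processing order. We then prove that this is the only kind of error it makes, and that changing one line restores the full conclusion under the original assumptions. The proof consists of four short lemmas and one induction, and it cites no result on local discovery.

## 1 Introduction

Many causal questions concern the direct causes and effects of a single variable $T$. Global methods answer them by learning a partial ancestral graph (PAG) on all observed variables. Local methods learn small graphs on successive Markov blankets, and must decide when to stop.

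LoCL (Anonymous, 2026), from what we call the *source paper*, stops at the latest when it has processed every variable that could still be an ancestor of $T$. Theorem 4 of that paper claims that the edges at $T$ then agree with the global PAG. Its soundness is proved through a theory of separation in σ-MAGs, while its completeness is imported from Xie et al. (2024) and Li et al. (2026).

The completeness claim fails on the graph in Figure 1, so no proof of the theorem as stated is possible. The tail of $T\to Z$ is identifiable there, but only by examining descendants of $T$.

$$U_1\to T\leftarrow U_2,\qquad T\to V_1\to V_2\to V_3\to Z,\qquad U_1,\,U_2,\,T,\,V_1\to Z.$$

*Figure 1: A DAG on which the global PAG has $T\to Z$ and LoCL returns $T\circ\!\!\to Z$.*

This paper makes three contributions.

- We verify the counterexample and show that stronger orientation rules cannot remove it (Theorem 2).
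- We prove that LoCL recovers all adjacencies of $T$ and all marks on their edges, except that it may report $T\to Z$ as $T\circ\!\!\to Z$ (Theorem 3(i)).
- We prove full soundness and completeness once the search also covers the possible ancestors of each such $Z$ (Theorem 3(ii)).

Both positive results come from one argument. We follow a run of the global FCI algorithm and show that the local algorithm has reproduced every step that matters.

## 2 Related Work

**Global causal discovery.** We rely on ancestral graphs (Richardson & Spirtes, 2002), the completeness of FCI (Ali et al., 2005; Zhang, 2008), and its extension to cycles by acyclification (Forré & Mooij, 2017; Mooij & Claassen, 2020). The source paper also uses this theory. It acyclifies at the end of its proof, whereas we do so at the start and need no σ-MAG lemmas. Lemma 4 uses the inference of non-ancestry from a destroyed independence, through which Claassen & Heskes (2011) explain arrowheads of FCI.

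**Local causal discovery.** Blanket-by-blanket search is due to Wang et al. (2014). Xie et al. (2024) extend it to latent variables, and Li et al. (2026) add selection bias. Our Lemma 1 is a form of the D-SEP argument (Spirtes et al., 2000), and merges Theorem 1 of Xie et al. with Lemmas 14 and 15 of the source paper. Lemmas 2 and 3(b) reprove the parts of the source paper's Theorems 1–3 that we need. The closest analogue of our Theorem 1 is Lemma 3.1 of Schubert et al. (2025): without latent variables, a CPDAG restricted to a possibly ancestral set can be learned from that set alone.

The completeness argument of Li et al. (2026) uses the principle that variables with no potentially anterior path to $T$ cannot help to orient the edges at $T$. Xie et al. (2024, Theorem 3) have a similar stopping rule. Liu et al. (2026, Remark 2) report that this rule can lose information in their setting of multiple interventional datasets. Figure 1 contradicts the principle for a single observational distribution, although our formal statements concern only LoCL.

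## 3 Background

Every vertex counts as its own ancestor. An edge mark is a tail, an arrowhead or a circle; the first two are *definite*, and $\ast$ stands for any mark. An interior vertex of a path is a *collider* if both path edges have arrowheads at it. A *collider path* has only colliders in its interior, so a single edge is one. A triple of consecutive vertices is *unshielded* if its ends are non-adjacent, and a path is *uncovered* if all its triples are unshielded. A path, possibly of length zero, is *potentially anterior* if none of its arrowheads points back toward its start.

In a directed graph (DG), a set $\mathbf S$ *σ-blocks* a path if some collider has no descendant in $\mathbf S$, or some non-collider in $\mathbf S$ points along the path into another strongly connected component. It *σ-separates* two vertices if it σ-blocks every path between them. As in the source paper, there is no selection bias, and the distribution on the observed set $\mathbf O$ is σ-Markov and σ-faithful to a DG that may have cycles and latent vertices. Independence tests are exact.

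**Definition 1 (σ-PAG).** A DG *fits* $\mathbf W\subseteq\mathbf O$ if its σ-separations among $\mathbf W$ are exactly the conditional independences among $\mathbf W$. The graph $\mathcal P(\mathbf W)$ joins $U$ and $V$ when no subset of $\mathbf W\setminus\{U,V\}$ separates them. Its mark at $U$ is a tail if $U$ is an ancestor of $V$ in every fitting DG, an arrowhead if this holds in none, and a circle otherwise.

Since the marks of a σ-MAG record these ancestral relations, $\mathcal P:=\mathcal P(\mathbf O)$ is the source paper's global σ-PAG. We use four published facts. The rules R0–R4 and R8–R10 are listed in Appendix A.

**(F1)** Some DAG fits $\mathbf O$. FCI applied to $\mathbf W$ returns $\mathcal P(\mathbf W)$, and Definition 1 gives the same graph if only DAGs are allowed (Mooij & Claassen, 2020, Proposition 2 and Theorem 1; Zhang, 2008).

**(F2)** A DAG fitting $\mathbf O$ induces a maximal ancestral graph (MAG) $\mathcal M$ on $\mathbf O$, with edges $\to$ and $\leftrightarrow$ and the same ancestral relations. It has the skeleton of $\mathcal P$, and the mark at $U$ on an edge to $V$ is a tail exactly when $U\in\mathrm{An}(V)$. Two variables are dependent given $\mathbf S$ exactly when a path between them is *open*: its colliders lie in $\mathrm{An}(\mathbf S)$ and its non-colliders outside $\mathbf S$. Non-adjacent $U,V$ are joined by no collider path inside $\mathrm{An}(\{U,V\})$ (Richardson & Spirtes, 2002).

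**(F3)** Start from the skeleton of $\mathcal P$, with circles everywhere and a separator for each non-adjacent pair. Exhausting R0 and then R1–R4 produces every arrowhead of $\mathcal P$. Continuing with all the rules produces $\mathcal P$ (Ali et al., 2005; Zhang, 2008).

**(F4)** In a DAG, if $\mathbf S$ separates $U,V$ and $\mathbf S\cup\{X\}$ does not, then $X$ is an ancestor of no vertex in $\mathbf S\cup\{U,V\}$. Otherwise both statements would be read from the same moral graph (Lauritzen et al., 1990), where enlarging a separator preserves separation.

Fix one such $\mathcal M$. It carries every definite mark of $\mathcal P$. Unless another graph is named, neighbors, parents and $\mathrm{An}$ refer to $\mathcal M$.

The Markov blanket of $X$ consists of the variables that depend on $X$ given all the others. A path is open given all vertices but its ends exactly when it is a collider path. So $\mathrm{MB}^+(X)$, the blanket together with $X$, consists of $X$ and the vertices joined to it by collider paths. Put $\mathcal L_X=\mathcal P(\mathrm{MB}^+(X))$.

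**Definition 2 (LoCL).** LoCL maintains an initially empty graph $\widehat{\mathcal P}$. One round *processes* a variable $X$ in three steps.

1. Compute $\mathcal L_X$ by FCI, and record a separator for each pair that is non-adjacent in it.
2. Add to $\widehat{\mathcal P}$ the edges of $\mathcal L_X$ that meet $X$ or lie on an uncovered collider path from $X$, with their marks. Earlier definite marks are kept.
3. Apply R1–R4 and R8–R10 to $\widehat{\mathcal P}$ until none applies.

The first round processes $T$. Each later round processes a new variable that has a potentially anterior path to $T$ in $\widehat{\mathcal P}$. LoCL stops when there is none, or when no edge at $T$ carries a circle.

**Remark 1.** The source paper leaves two details implicit. First, step 2 may also copy the definite marks of $\mathcal L_X$ onto other edges already in $\widehat{\mathcal P}$. Our proofs hold either way. Second, an edge missing from $\widehat{\mathcal P}$ may simply be undiscovered. Call a triple $\langle A,B,C\rangle$ *certified* if a recorded separator of $A,C$ contains $B$. The source paper uses this test for the triples named in its rules, and we also use it along the uncovered paths in R9 and R10. The counterexample depends on neither convention.

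**Problem Formulation.** A procedure is *sound and complete* if its output has the same edges at $T$ as $\mathcal P$, with the same marks at both ends. Theorem 4 of the source paper claims this for LoCL.

## 4 Theoretical Foundations

This section determines what processing a set of variables reveals, and what it can miss. All proofs are in Appendix B.

### 4.1 Local–Global Consistency

One separation lemma underlies everything that we need from a blanket.

**Lemma 1 (Local separation).** *Let $U,V\in\mathrm{MB}^+(X)$ be distinct and non-adjacent. Suppose that $U=X$, or else that $U\notin\mathrm{An}(V)$ and some collider path from $X$ ends with an arrowhead at $U$. Then $U$ and $V$ are separated by*
$$\mathbf S=\big(\mathrm{An}(\{U,V\})\cap\mathrm{MB}^+(X)\big)\setminus\{U,V\}.$$

Its first consequence is that the algorithm records nothing false.

**Lemma 2 (Soundness).** *Every $X$ has the same neighbors in $\mathcal L_X$ as in $\mathcal P$. After any sequence of rounds, all edges and definite marks of $\widehat{\mathcal P}$ belong to $\mathcal P$. Moreover, $\widehat{\mathcal P}$ contains every edge at a processed vertex, and each of its tails is opposite an arrowhead.*

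The next two lemmas list what the algorithm is certain to find.

**Lemma 3 (Unshielded triples).** *Let $\langle U,C,V\rangle$ be unshielded in $\mathcal M$.*

*(a) If $C$ is a non-collider and has been processed, the triple is certified.*

*(b) If $C$ is a collider and $U$ has been processed, $\widehat{\mathcal P}$ contains $U\ast\!\!\to C\leftarrow\!\!\ast V$.*

**Lemma 4 (Bidirected edges).** *Let $\langle U,X,\dots,V\rangle$ be a collider path in $\mathcal M$ with first edge $U\leftrightarrow X$ and non-adjacent ends. Suppose that its vertices other than $X$ lie in $\mathrm{An}(\{U,V\})$. Then $\mathcal L_X$ contains $B\ast\!\!\to X$ for every neighbor $B$ of $X$ in $\mathrm{An}(\{U,V\})$.*

Call a set $\mathbf K$ of processed vertices *closed* if every edge of $\widehat{\mathcal P}$ with exactly one end in $\mathbf K$ has an arrowhead at the end outside $\mathbf K$.

**Theorem 1 (Completeness on closed sets).** *Let $\mathbf K$ be closed at the end of a round.*

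*(i) Every arrowhead of $\mathcal P$ at a vertex of $\mathbf K$ appears in $\widehat{\mathcal P}$.*

*(ii) Every edge with both ends in $\mathbf K$ has the same marks in $\widehat{\mathcal P}$ as in $\mathcal P$.*

### 4.2 Limitations of Searching Only Possible Ancestors

Theorem 1 says nothing about tails on edges that leave $\mathbf K$. These can indeed be missed.

**Theorem 2 (LoCL is incomplete).** *Take any distribution that is Markov and faithful to the DAG in Figure 1, with all seven variables observed. Then $\mathcal P$ contains $T\to Z$, while every run of LoCL with target $T$ returns $T\circ\!\!\to Z$.*

A linear Gaussian model with generic coefficients gives such a distribution (Spirtes et al., 2000). Being acyclic, it is a simple structural causal model and meets all the assumptions of the source paper.

The proof also exhibits a second DAG that answers all of LoCL's tests identically and whose PAG has $T\circ\!\!\to Z$. Any repair must therefore perform other tests.

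## 5 Algorithm

Theorem 1(ii) suggests the repair: an unresolved edge at $T$ should have both ends in the closed set. Algorithm 1 arranges this. Fixing $\mathbf R=\{T\}$ in line 4 gives back LoCL.

**Algorithm 1 (LoCL⁺).**

1. Set $\mathrm{Next}\leftarrow\{T\}$.
2. **Repeat** lines 3–5:
3. Process any $X\in\mathrm{Next}$ as in Definition 2.
4. Set $\mathbf R\leftarrow\{T\}\cup\{Z: T\circ\!\!\to Z\text{ is in }\widehat{\mathcal P}\}$.
5. Let $\mathrm{Next}$ be the unprocessed vertices with a potentially anterior path in $\widehat{\mathcal P}$ to a vertex of $\mathbf R$.
6. **Until** $\mathrm{Next}=\varnothing$ or no edge at $T$ carries a circle. **Return** $\widehat{\mathcal P}$.

**Example 1.** In Figure 1, the first round finds $T\to V_1$ and puts $Z$ into $\mathbf R$. The vertex $V_1$ becomes eligible once its edge to $Z$ is found. Since $\mathrm{MB}^+(V_1)=\mathbf O$, processing it supplies $V_1\to Z$, and R8 gives $T\to Z$.

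**Theorem 3 (Soundness and completeness).** *Under the σ-Markov and σ-faithfulness conditions, the following hold for every target $T$ and every processing order.*

*(i) LoCL returns the edges of $\mathcal P$ at $T$ with their exact marks, except that an edge $T\to Z$ may be returned as $T\circ\!\!\to Z$.*

*(ii) LoCL⁺ returns the edges of $\mathcal P$ at $T$ with their exact marks.*

**Complexity Analysis.** With $r$ rounds, regions $\mathrm{MB}^+(X)$ of size at most $b$, and a local learner of cost $L(b)$, learning blankets and local graphs still costs $O(r(|\mathbf O|+L(b)))$. The repair can increase $r$. If LoCL's own candidates are taken first, the two algorithms coincide until LoCL stops, and further rounds occur only if an edge $T\circ\!\!\to Z$ remains.

## 6 Discussion and Conclusion

Searching the possible ancestors of a target determines all invariant arrowheads on its edges and all its invariant parents. It can miss an invariant child. Extending the search to the possible ancestors of unresolved children gives the guarantee claimed for LoCL, with no further assumption. We do not claim that this search region is the smallest possible.

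## References

R. A. Ali, T. Richardson, P. Spirtes, and J. Zhang. Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*, 2005.

Anonymous. Local constraint-based causal discovery in the presence of cycles and latent variables. arXiv:2612.36205, 2026.

T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011.

P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

Z. Li, H. Zhang, R. Wang, R. Cai, K. Zhang, and F. Xie. Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866, 2026.

X. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang, K. Zhang, and R. Cai. Local causal discovery from multiple interventional datasets with latent variables. arXiv:2612.10686, 2026.

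J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

M. Schubert, T. Claassen, and S. Magliacane. SNAP: Sequential non-ancestor pruning for targeted causal effect estimation with an unknown graph. arXiv:2502.07857, 2025.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

C. Wang, Y. Zhou, Q. Zhao, and Z. Geng. Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics & Data Analysis*, 77:252–266, 2014.

F. Xie, Z. Li, P. Wu, Y. Zeng, C. Liu, and Z. Geng. Local causal structure learning in the presence of latent variables. *ICML*, 2024.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896, 2008.

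## A Orientation Rules

A *certified path* is a potentially anterior path whose consecutive triples are all certified. A path $\langle V,\dots,A,B,C\rangle$ with at least three edges is *discriminating* if a separator of $V,C$ is recorded and every vertex strictly between $V$ and $B$ is a collider on the path and has an edge $\to C$.

| Rule | Premise | Conclusion |
|---|---|---|
| R0 | $\langle A,B,C\rangle$ is unshielded and the separator of $A,C$ omits $B$ | $A\ast\!\!\to B\leftarrow\!\!\ast C$ |
| R1 | $A\ast\!\!\to B\circ\!\!-\!\!\ast C$ is certified | $B\to C$ |
| R2 | $A\ast\!\!-\!\!\circ C$, and $A\to B\ast\!\!\to C$ or $A\ast\!\!\to B\to C$ | $A\ast\!\!\to C$ |
| R3 | $A\ast\!\!\to B\leftarrow\!\!\ast C$, $D\ast\!\!-\!\!\circ B$, and $A\ast\!\!-\!\!\circ D\circ\!\!-\!\!\ast C$ is certified | $D\ast\!\!\to B$ |
| R4 | $\langle V,\dots,A,B,C\rangle$ is discriminating and $B\circ\!\!-\!\!\ast C$ | $B\to C$ if the separator contains $B$; otherwise $A\leftrightarrow B\leftrightarrow C$ |
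| R8 | $A\circ\!\!\to C$ and $A\to B\to C$ | $A\to C$ |
| R9 | $A\circ\!\!\to C$, and both a path $\langle A,B,\dots,C\rangle$ and the triple $\langle C,A,B\rangle$ are certified | $A\to C$ |
| R10 | $A\circ\!\!\to C$, $B\to C\leftarrow D$, and certified paths from $A$ to $B$ and to $D$ have second vertices $U\ne V$ with $\langle U,A,V\rangle$ certified | $A\to C$ |

On the full skeleton, after R0, every unshielded triple is either certified or marked as a collider. These are then exactly Zhang's rules.

The usual soundness arguments use only the premises shown, so they apply to partial graphs. To check this, work in the MAG of any DAG fitting $\mathbf O$.

- R2 and R8 follow because ancestry is transitive and acyclic.
- A certified triple is a non-collider. This gives R1 and reduces R3 to R2.
- A certified path whose first edge is directed forward is directed throughout. In R10 one of the two paths starts this way. In R9 an arrowhead at $A$ on the edge to $C$ would force the path to start this way, which is impossible.
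- In R4 the separator must contain, in turn, each collider before $B$. It therefore contains $B$ exactly when $B$ is a non-collider. The remaining marks follow from $B\ast\!\!\to A\to C$.

## B Proofs of the Main Results

### B.1 Proof of Lemma 1

Suppose that a path $\pi$ from $U$ to $V$ is open given $\mathbf S$. Its colliders lie in $\mathrm{An}(\mathbf S)$, and each of its vertices is an ancestor of a collider or an end. Hence $\pi$ lies in $\mathrm{An}(\{U,V\})$. By (F2) it has a non-collider. Let $N$ be the first, so that $\pi(U,N)$ is a collider path.

If $U=X$, then $N\in\mathrm{MB}^+(X)$. Otherwise $\pi$ starts with an arrowhead at $U$, since a child of $U$ in $\mathrm{An}(\{U,V\})$ would give a cycle or $U\in\mathrm{An}(V)$. Appending $\pi(U,N)$ to the given path from $X$ then yields a walk whose interior vertices are all colliders. Deleting closed subwalks preserves this property, so again $N\in\mathrm{MB}^+(X)$.

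Thus $N\in\mathbf S$ blocks $\pi$, a contradiction. □

### B.2 Proof of Lemma 2

Edges of $\mathcal M$ within $\mathrm{MB}^+(X)$ persist in $\mathcal L_X$. Together with Lemma 1 for $U=X$, this proves the claim about neighbors.

A DG that fits $\mathbf O$ also fits $\mathrm{MB}^+(X)$. So each definite mark of $\mathcal L_X$ states an ancestral relation that holds in $\mathcal M$, and it is a mark of $\mathcal P$ whenever its edge belongs to $\mathcal P$.

Now follow a collider path of $\mathcal L_X$ from $X$, and suppose that its first edge absent from $\mathcal M$ runs from $U$ to $V$. Then $U\ne X$, so $U$ is a collider. Its two arrowheads show that $U\notin\mathrm{An}(V)$ and that the preceding segment, a collider path of $\mathcal M$, ends with an arrowhead at $U$. Lemma 1 separates $U,V$ within $\mathrm{MB}^+(X)$, contradicting their adjacency in $\mathcal L_X$.

Step 2 is therefore sound, and step 3 is sound by Appendix A. Finally, tails in $\mathcal L_X$ are opposite arrowheads by (F1), and every rule preserves this property. □

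### B.3 Proof of Lemma 3

(a) One of $U,V$ is a child of $C$. We may name them so that $C\to U$ and $U\notin\mathrm{An}(V)$: if $C\to U$ and $U\in\mathrm{An}(V)$, then $C\to V$ and $V\notin\mathrm{An}(U)$. By Lemma 1 with $X=C$, processing $C$ records a separator of $U,V$. It must contain the non-collider $C$.

(b) The triple lies in $\mathrm{MB}^+(U)$ and is unshielded in $\mathcal L_U$ by Lemma 2. No separator of $U,V$ contains $C$, so R0 orients the collider in $\mathcal L_U$, and step 2 copies it. □

### B.4 Proof of Lemma 4

The path lies in $\mathrm{MB}^+(X)$. If $U\notin\mathrm{An}(V)$, then Lemma 1 applies through the edge $X\leftrightarrow U$.

If $U\in\mathrm{An}(V)$, then $V\notin\mathrm{An}(U)$, and the last edge has an arrowhead at $V$. Indeed, $V\to X$ would make $U$ an ancestor of $X$, and an edge out of $V$ to any other vertex of the path would close a directed cycle. So Lemma 1 applies with $U$ and $V$ exchanged.

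In both cases the set $\mathbf S$ of Lemma 1 separates $U,V$, whereas the path is open given $\mathbf S\cup\{X\}$. Each $B$ in the statement lies in $\mathbf S\cup\{U,V\}$. By (F4), $X$ is an ancestor of $B$ in no DAG fitting $\mathrm{MB}^+(X)$. By (F1), $\mathcal L_X$ contains $B\ast\!\!\to X$. □

### B.5 Proof of Theorem 1

By Lemma 2, $\widehat{\mathcal P}$ contains every edge that meets $\mathbf K$, and its arrowheads hold in $\mathcal P$ and $\mathcal M$. Closedness therefore gives:

> (†) A potentially anterior path of $\mathcal P$ or $\mathcal M$ that ends in $\mathbf K$ lies in $\mathbf K$. In particular, $\mathbf K$ contains the parents of its members.

Also, $\widehat{\mathcal P}$ is sound and no rule applies to it. To show that it has a given mark of $\mathcal P$, it thus suffices to show that some rule would apply if that mark were a circle.

Follow the global run in (F3), one rule application at a time. We prove by induction that whenever the run has produced $C\ast\!\!\to A$ with $A\in\mathbf K$:

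- **(a)** $\widehat{\mathcal P}$ contains $C\ast\!\!\to A$;
- **(b)** if the run has produced $C\to A$, then $\widehat{\mathcal P}$ contains $C\to A$;
- **(c)** if $C\notin\mathbf K$, then $\widehat{\mathcal P}$ contains $B\ast\!\!\to A$ for every neighbor $B$ of $A$ in $\mathrm{An}(C)$.

At the end of the run, (a) and (b) give the theorem. Clause (c) stands in for the tails on edges not contained in $\mathbf K$, which $\widehat{\mathcal P}$ may lack. When $C\notin\mathbf K$, it includes (a).

**Steps that produce only arrowheads.** Let the new arrowhead be $C\ast\!\!\to A$ with $A\in\mathbf K$.

*R0, from an unshielded collider $\langle C,A,D\rangle$.* If $C\in\mathbf K$, use Lemma 3(b). Otherwise $C\leftrightarrow A$ in $\mathcal M$ by (†), and Lemma 4 applied to the triple gives (c).

*R2, from $C\to D\ast\!\!\to A$.* If $D\in\mathbf K$, then $C\in\mathbf K$, the premise holds in $\widehat{\mathcal P}$ by induction, and R2 gives (a). If $D\notin\mathbf K$, then (c) for $D\ast\!\!\to A$ gives both (a) and (c), because $\mathrm{An}(C)\subseteq\mathrm{An}(D)$.

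*R2, from $C\ast\!\!\to D\to A$.* Here $D\in\mathbf K$, so the premise holds in $\widehat{\mathcal P}$ and R2 gives (a). For (c), let $C\notin\mathbf K$ and let $B\in\mathrm{An}(C)$ be a neighbor of $A$. Neither $D$ nor $A$ is an ancestor of $C$. Hence $B\ne D$, and $B\ast\!\!\to A$ in $\mathcal M$.

- If $B$ and $D$ are adjacent, (c) for $C\ast\!\!\to D$ puts $B\ast\!\!\to D$ in $\widehat{\mathcal P}$, and R2 gives $B\ast\!\!\to A$.
- Otherwise $\langle D,A,B\rangle$ is an unshielded collider, and Lemma 3(b) gives $B\ast\!\!\to A$.

*R3, from $D\ast\!\!\to A\leftarrow\!\!\ast D'$ and an unshielded non-collider $\langle D,C,D'\rangle$.* Suppose first that $C\notin\mathbf K$. In $\mathcal M$ we have, say, $C\to D$. Then $D\notin\mathbf K$ by (†), and (c) for $D\ast\!\!\to A$ suffices.

If $C\in\mathbf K$, the triple is certified by Lemma 3(a), and $D\ast\!\!\to A\leftarrow\!\!\ast D'$ is in $\widehat{\mathcal P}$ by induction. If both marks at $C$ on the triple are circles in $\widehat{\mathcal P}$, then R3 gives (a). Otherwise one of them is a tail, since by R1 an arrowhead on one side forces a tail on the other. So $\widehat{\mathcal P}$ has $C\to D$ or $C\to D'$, and R2 gives (a).

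*R4, orienting $D\leftrightarrow Y\leftrightarrow U$ on a discriminating path $\langle V,\dots,D,Y,U\rangle$.* The run already had $Y\ast\!\!\to D\to U$, so the second R2 case covers the arrowhead at $U$. If $Y\in\mathbf K$, apply Lemma 4 to the reversed path. Since $\mathrm{An}(D)\subseteq\mathrm{An}(U)$, it gives (a) and (c) for both arrowheads at $Y$.

**Steps that produce a tail.** Let the new edge be $C\to A$ with $A\in\mathbf K$. Then $C\in\mathbf K$, so (c) is vacuous. By Lemma 2 it suffices to find the tail in $\widehat{\mathcal P}$. We check that the same rule would apply there.

*R1, from $D\ast\!\!\to C$.* This arrowhead is in $\widehat{\mathcal P}$ by (a), and $\langle D,C,A\rangle$ is certified by Lemma 3(a).

*R4, from a discriminating path $\langle V,D,\dots,C,A\rangle$.* The colliders before $C$ are parents of $A$ and so lie in $\mathbf K$. By (a) and (b), all required edges and marks are in $\widehat{\mathcal P}$. A separator of $V,A$ is recorded, by Lemma 3(a) for the unshielded non-collider $V\ast\!\!\to D\to A$.

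*R8–R10.* By now the run has all arrowheads of $\mathcal P$. The paths in the premise are therefore potentially anterior in $\mathcal P$, and (†) puts every vertex of the premise in $\mathbf K$. By Lemma 2 these paths are present and potentially anterior in $\widehat{\mathcal P}$. Clauses (a) and (b) supply the required definite marks, and Lemma 3(a) certifies the triples. □

### B.6 Proof of Theorem 2

*The global graph.* R0 gives $U_1\ast\!\!\to T\leftarrow\!\!\ast U_2$. The path $\langle U_1,T,V_1,V_2,V_3,Z\rangle$ is uncovered and has no collider. Four applications of R1 give $T\to V_1\to V_2\to V_3\to Z$. Thus $T$ is an ancestor of $Z$ in every DG fitting $\mathbf O$, and $\mathcal P$ contains $T\to Z$.

*The local graph.* Let $\mathbf K=\{T,U_1,U_2\}$ and $\mathbf W=\mathbf O\setminus\{V_2\}$. Every $X\in\mathbf K$ has $\mathrm{MB}^+(X)=\mathbf W$, so all three have the local graph $\mathcal P(\mathbf W)$. Let $\mathcal G$ be the DAG
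$$U_1\to T\leftarrow U_2,\qquad T\to V_1\to V_3.$$
Form $\mathcal G_1$ by adding $V\to Z$ for each of its five vertices $V$. Form $\mathcal G_2$ by adding instead $V\leftarrow L_V\to Z$ for each $V$, with five distinct latent vertices $L_V$.

The graph $\mathcal G_1$ is Figure 1 with $V_1\to V_2\to V_3$ replaced by one edge, so it fits $\mathbf W$. In both $\mathcal G_1$ and $\mathcal G_2$:

- no subset of $\mathbf W$ separates $Z$ from another vertex of $\mathbf W$;
- conditioning on $Z$ connects every two vertices of $\mathcal G$;
- if $Z$ is not conditioned on, it blocks every path through it, leaving the separations of $\mathcal G$.

Hence $\mathcal G_2$ also fits $\mathbf W$. Since $T$ is an ancestor of $Z$ in $\mathcal G_1$ but not in $\mathcal G_2$, their edge in $\mathcal P(\mathbf W)$ has a circle at $T$. For the same reason, no edge into $Z$ has a tail. Each vertex of $\mathcal G$ is non-adjacent to another, so R0 puts an arrowhead at $Z$ on all five edges. R0 and R1 also give $T\to V_1$.

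*The run.* The edges leaving $\mathbf K$ are the edge from $T$ to $V_1$ and the three edges to $Z$. Each enters $\widehat{\mathcal P}$ with an arrowhead at its outer end. So LoCL never processes a vertex outside $\mathbf K$, and never records a separator between $Z$ and another vertex.

To put a tail on an edge into $Z$, rules R1, R4 and R9 need such a separator, while R8 and R10 need an earlier tail on an edge into $Z$. No rule can therefore create the first one. LoCL returns $T\circ\!\!\to Z$.

*Other rules cannot help.* Add $V_2$ to $\mathcal G_1$ as an isolated vertex. The resulting DAG gives the same blankets for $T,U_1,U_2$ and the same independences within $\mathbf W$ as Figure 1. Its global PAG has $T\circ\!\!\to Z$, as $\mathcal G_2$ with $V_2$ isolated shows. No sound inference from LoCL's tests can yield the tail. □

### B.7 Proof of Theorem 3

Each round processes a new vertex, so both algorithms stop. By Lemma 2, the adjacencies of $T$ and all definite marks are correct. If no edge at $T$ carries a circle, we are done.

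Otherwise $\mathrm{Next}=\varnothing$. Let $\mathbf K$ be the set of vertices with a potentially anterior path to $\mathbf R$ in the final $\widehat{\mathcal P}$, where $\mathbf R=\{T\}$ for LoCL. All of them are processed. An edge from an outside vertex to $\mathbf K$ has an arrowhead at that vertex, since otherwise it would extend such a path. Thus $\mathbf K$ is closed, and it contains $\mathbf R$.

Let $Z$ be a neighbor of $T$. If $Z\in\mathbf K$, the edge is exact by Theorem 1(ii). If $Z\notin\mathbf K$, the mark at $Z$ is an arrowhead, so the edge can be inexact only if $\widehat{\mathcal P}$ has $T\circ\!\!\to Z$.

For LoCL, Theorem 1(i) then shows that $\mathcal P$ has $T\circ\!\!\to Z$ or $T\to Z$, which proves (i). For LoCL⁺ this case cannot occur, because it would give $Z\in\mathbf R\subseteq\mathbf K$. This proves (ii). □
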